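# A Phase Transition in the Adversarial Generalization of Noisy Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy embedding can let a quantum classifier generalize from a number of samples that does not depend on the Hilbert space dimension $d$. This guarantee is known to survive attacks on the quantum state as long as the attack budget does not exceed the minimum eigenvalue of the embedding. It has been suggested that this restriction is an artifact of the proof. We show that it marks a phase transition. For a noisy parity embedding under operator-norm attacks, the worst-case adversarial Rademacher complexity on $m$ samples jumps at the minimum eigenvalue from $O(1/\sqrt m)$ to $d^{1/2-o(1)}/\sqrt m$, and the exponent is exact. For every other Schatten norm, every fixed relative budget lies in the hard phase. The effect disappears if the observables commute with the data. We also prove an exponential separation between standard and adversarial complexity for the angle embedding under local depolarizing noise of any constant rate. Finally, we give an explicit task on which adversarial training can overfit completely just above the threshold. The proofs show that positivity of the attacked state can locally decode a Reed–Muller codeword stored in the observable.

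## I. Introduction

**Context and Motivation:** A quantum classifier embeds an input $x$ into a state $\rho(x)$ of dimension $d$ and predicts with the sign of $\mathrm{Tr}(A\rho(x))$. A quantum adversary may replace $\rho(x)$ by any state within $p$-Schatten distance $\epsilon$. Georgiou, Thomas, Jose and Simeone [1] bound the resulting generalization error through the adversarial Rademacher complexity (ARC). They give two bounds on its excess over the standard Rademacher complexity (RC). For observables of norm at most one, and in terms of the relative budget $\nu=\epsilon d^{1-1/p}$, these read

$$
\mathrm{ARC}-\mathrm{RC}\le
\begin{cases}
\nu/\sqrt m & \text{if } \lambda_{\min}(\rho(x))\ge\epsilon \text{ for all } x,\\
O(\nu d/\sqrt m) & \text{in general.}
\end{cases}\tag{1}
$$

The eigenvalue condition ensures that the constraint $\rho'\succeq0$ on the attacked state never binds. It was introduced in [2], where a single-qubit experiment was read as evidence that the condition only simplifies the analysis and does not signal a phase transition.

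**Research Questions:** The two lines of (1) differ by a factor exponential in the number of qubits. We ask:

- Does anything happen to generalization when $\epsilon$ crosses $\lambda_{\min}$?
- If so, is the cause quantum, or does positivity of a probability vector have the same effect?
- When noise makes standard generalization easy for a common embedding, does it also make adversarial generalization easy?

**Technical Challenges:** Beyond the eigenvalue condition, the attack is a semidefinite program with no general closed form. Reference [1] identifies this as an obstacle to lower bounds. Moreover, our states are so noisy that no observable can memorize many of them through its expectation values. Any memorization must come from the adversary's response.

**Main Contributions:** Table I summarizes the results.

- For a noisy parity embedding, we determine for all $p$ and all fixed $\nu\le1$ whether the ARC is dimension-free. When it is not, it equals the complexity of *all* bounded functions of the input, on every dataset, up to a factor $d^{o(1)}$ (Theorem 1).
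- Observables that commute with the data have no such transition (Proposition 1).
- For the depolarized angle embedding under trace-norm attacks, the robust margins shatter exponentially many inputs from a region where the RC is dimension-free (Theorem 2).
- On $n$ qubits, a budget of at most $(1+n^{-2})\lambda_{\min}$ already allows complete robust overfitting (Theorem 3).

| Embedding | Attack | Worst-case $\sqrt m\cdot\mathrm{ARC}$ |
|---|---|---|
| Parity | $p=\infty$, $\epsilon\le\lambda_{\min}$ | $O(1)$, by [1] |
| Parity | $p=\infty$, $\epsilon>\lambda_{\min}$ | $d^{1/2-o(1)}$ |
| Parity | $p<\infty$ | $d^{1/2-o(1)}$ |
| Parity, commuting observables | any | $O(1)$ |
| Depolarized angle, small angles | $p=1$ | at least $d^{H/2-o(1)}$ |

*Table I. The noise level and $\nu\in(0,1]$ are fixed, and $H$ is the entropy per qubit. In every row, $\sqrt m\cdot\mathrm{RC}=O(1)$.*

**Related Works:** The closest works are [1, 2], which build on the non-adversarial analysis in [3]. The lower bound in [1] is $\mathrm{ARC}\ge\mathrm{RC}$, under the eigenvalue condition. We know of no earlier published separation outside that condition. For classical linear classifiers attacked in a norm ball, the ARC is well understood [4, 5], since the attack lowers every margin by the same amount. Robust empirical risk minimization is known to fail for specially designed hypothesis classes [6]. Here the class is linear and the attack set is convex.

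Several tools come from complexity theory. Equation (6) below is the local decoder for Reed–Muller codes (see [7]), in the form that Cook and Mertz [8] use to compute on uninitialized memory. Such computation is related to maximally mixed qubits in [9]. Locally decodable codes give large Rademacher averages in spaces of multilinear forms [10]. Li and Woodruff [11] detect parities through spectral sums of small blocks to prove streaming lower bounds. We also use a clock register and Jordan's decomposition of two reflections. The new step is to show that the optimal attack performs the decoding, and to find the budgets at which it does so.

## II. Quantum Classifiers and Noisy Embeddings

We work with $n$ qubits, $d=2^n$, and the observables $\mathcal A=\{A=A^\dagger:\|A\|\le1\}$, where $\|\cdot\|$ is the operator norm. This is the class $r=\infty$, $b=1$ of [1]. We write $\mathrm{tr}$ for the trace divided by the dimension. The Pauli matrices are $X,Y,Z$, and

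$$X^x=\bigotimes_jX^{x_j},\qquad W(\theta)=\cos\theta\,Z+\sin\theta\,X.$$

The parameter $\kappa\in(0,1)$ is the signal left by the noise.

**Parity embedding** maps $x\in\{0,1\}^{n-1}$ to

$$\rho(x)=(I+\kappa W_x)/d,\qquad W_x=X\otimes X^x .$$

These states commute, and $\lambda_{\min}=(1-\kappa)/d$. For every $p$, the budget $\nu=\kappa$ suffices to turn each state into $I/d$. The range $\nu\le1$ therefore contains all budgets at which robust classification is possible.

**Depolarized angle embedding** prepares $e^{-ix_jY}|0\rangle$ on each qubit $j$ and depolarizes it at rate $1-\kappa$:

$$\rho(x)=\bigotimes_{j}\tfrac12\big(I+\kappa W(2x_j)\big),\qquad x\in\mathbb R^n .$$

Its entropy per qubit, $H$, is the binary entropy of $(1+\kappa)/2$.

## III. Learning-Theoretic Preliminaries

The robust margin of $A$ on an example $(x,y)$, with $y=\pm1$, is

$$h_A(x,y)=\min\{y\,\mathrm{Tr}(A\rho'):\ \rho'\succeq0,\ \mathrm{Tr}\rho'=1,\ \|\rho'-\rho(x)\|_p\le\epsilon\}.$$

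We abbreviate $h_A(x)=h_A(x,1)$, so that $h_A(x,y)=h_{yA}(x)$. For a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^m$ and independent uniform signs $\sigma_i$,

$$\mathrm{ARC}=\mathbb E_\sigma\sup_{A\in\mathcal A}\frac1m\sum_i\sigma_ih_A(x_i,y_i).$$

The RC is the case $\epsilon=0$.

The ramp loss $\phi_\gamma(t)$ equals $1$ for $t\le0$, equals $0$ for $t\ge\gamma$, and is linear in between. The adversarial generalization error $G(A)$ is the population mean of $\phi_\gamma(h_A)$ minus its empirical mean. By the standard Rademacher bound and contraction [1, Secs. III–IV], with probability at least $1-\delta$ every $A\in\mathcal A$ satisfies

$$G(A)\le \frac{2\,\mathrm{ARC}}{\gamma}+3\sqrt{\frac{\log(2/\delta)}{2m}} .\tag{2}$$

A set $\mathcal X_0$ of inputs is **$\gamma$-shattered** if there is a level $c_0$ with the following property. For every $F:\mathcal X_0\to\{0,1\}$, some $A\in\mathcal A$ has $h_A\le c_0-\gamma$ where $F=0$ and $h_A\ge c_0+\gamma$ where $F=1$.

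Finally, let $m_x$ count the occurrences of $x$ in $\mathcal D$, and put

$$\mathcal M(\mathcal D)=\frac1m\sum_x\sqrt{m_x}.$$

Up to a factor $\sqrt2$, this is the Rademacher complexity of all $[-1,1]$-valued functions of $x$.

Below, $c$ and $C$ denote positive constants that depend only on the fixed parameters of each statement. They may change from line to line.

## IV. Adversarial Rademacher Complexity of the Parity Embedding

### A. The Transition

**Theorem 1.** *Fix $p\in[1,\infty]$, $\kappa\in(0,1)$ and $\nu\in(0,1]$, and let $\epsilon=\nu d^{1/p-1}$. For the parity embedding, every dataset has $\mathrm{RC}\le\sqrt{2/m}$.*

*(a) If $p=\infty$ and $\nu\le1-\kappa$, that is, $\epsilon\le\lambda_{\min}$, then every dataset has $\mathrm{ARC}\le3/\sqrt m$.*

*(b) In all other cases, for large $n$, every dataset satisfies*

$$2^{-C\sqrt{n\log n}}\,\mathcal M(\mathcal D)\ \le\ \mathrm{ARC}\ \le\ \sqrt2\,\mathcal M(\mathcal D).\tag{3}$$

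*Moreover, in these cases, for every $\alpha\in(0,1)$ and large $n$, some set of at least $d^{1-\alpha}$ inputs is $n^{-C_\alpha}$-shattered.*

*Proof.* See Appendix C. ∎

Part (a) is the regime of [1], and part (b) is the new statement. If all inputs occur equally often, then $\mathcal M(\mathcal D)=\sqrt{d/(2m)}$, which is its largest value. A polynomial factor in $d$ is therefore necessary in the second line of (1). This holds even for commuting states of bounded condition number. For finite $p$, the eigenvalue condition forces $\nu\le d^{-1/p}$, so no fixed $\nu$ satisfies it.

The shattering statement gives an exponential separation in sample size. The RC falls below any inverse polynomial in $n$ after polynomially many samples. The ARC can stay above a fixed inverse polynomial for $2^{(1-\alpha)n}$ samples.

### B. Commuting Observables

The parity states are diagonal in the product eigenbasis of $X$. Observables diagonal in that basis already realize every function $x\mapsto\mathrm{Tr}(A\rho(x))$ in the class. For them, the attack is a classical attack on a probability vector.

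**Proposition 1.** *For the parity embedding, any $p$ and any $\epsilon>0$, the ARC of the diagonal observables in $\mathcal A$ is at most $5/\sqrt m$ on every dataset.*

*Proof.* See Appendix D. ∎

The transition thus needs both an active positivity constraint and noncommutativity. It comes from matrix elements of $A$ that have no effect on clean data.

## V. Sketch of Proof of Theorem 1

The proof has three steps. First, we store a Boolean function $F$ in a reflection $S$, meaning a Hermitian unitary. The value $F(x)$ appears as a small shift of the angles between $S$ and $W_x$.

**Lemma 1.** *Let $Q=2^s\ge4$, $v\ge1$ and $k=sv$. There is a set $\mathcal X_0\subseteq\{0,1\}^k$ of size at least $(Q/2v)^v$ with the following property. Let $q\ge2Q$, and put $W_x=X\otimes I_q\otimes X^x$. For every $\varphi\in\mathbb R$ and $F:\mathcal X_0\to\{0,1\}$, there is a reflection $S$ such that, for each $x\in\mathcal X_0$, the pair $(S,W_x)$ is unitarily equivalent to $2^k$ copies of*

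$$\bigoplus_{j=0}^{q-1}\big(Z,\,W(\theta_j)\big),\qquad\theta_j=\frac{\varphi+\pi F(x)+2\pi j}{q}.\tag{4}$$

*If $q\ge kQ$, the same holds for a second family of reflections $W_x=K_0+\sum_{l=1}^k(-1)^{x_l}K_l$. Here the $K_l$ are Hermitian, have norm at most one, and do not depend on $F$ or $\varphi$.*

*Proof.* See Appendix A. ∎

Expectation values do not see the shift, since $\sum_j\cos\theta_j=0$. The second step shows that the attack does. Define the penalty and the one-qubit observable as follows.

- For $p<\infty$, let $\Psi(t)=|t|^p/p$. For $p=\infty$, let $\Psi$ be $0$ on $[-\nu,\nu]$ and $+\infty$ elsewhere.
- For $p>1$, let $a(Z)=Z$. For $p=1$, let $a(Z)=I+\beta Z$ with $\beta=\sqrt{4-2\kappa^2}$.

The penalized attack on one qubit, and its average over a grid of angles, are

$$\Gamma(\theta)=\min_{T\succeq-I-\kappa W(\theta)}\mathrm{tr}\big[a(Z)T+\Psi(T)\big],\qquad
\bar\Gamma_q(\varphi)=\frac1q\sum_{j=0}^{q-1}\Gamma\Big(\frac{\varphi+2\pi j}q\Big).\tag{5}$$

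**Lemma 2.** *In case (b) of Theorem 1, there is $L=L(p,\kappa,\nu)\ge2$ that bounds $|\Gamma|$ and the norms of the minimizers in (5), and has the following property. For every integer $N\ge2$, there are an integer $q\in[N,(LN)^{C_0}]$ and a phase $\varphi$ with*

$$\bar\Gamma_q(\varphi+\pi)-\bar\Gamma_q(\varphi)\ \ge\ \Delta:=(LN)^{-C_0}.$$

*The constant $C_0$ is absolute. For $p=1$ one can take $L=O(\kappa^{-2})$.*

*Proof.* See Appendix B. ∎

The reason is that $\Gamma$ is not smooth at the angle where the active constraints change, so its Fourier coefficients decay slowly. In case (a), by contrast, $\Gamma$ is constant.

The third step places $a(S)$ on a small part of the Hilbert space. The rest of the observable absorbs the adversary's remaining budget and restores the trace. The attack then splits into the problems (5), and the robust margin reveals $F(x)$.

## VI. Extension to the Angle Embedding

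The second family in Lemma 1 is affine in the signs $(-1)^{x_l}$. This lets us transfer the construction to product states.

**Theorem 2.** *Fix $\kappa,\alpha\in(0,1)$, and consider the depolarized angle embedding on the cube $[-1/n,1/n]^n$. Every dataset has $\mathrm{RC}\le C/\sqrt m$. However, for large $n$, $p=1$ and any $\epsilon\in[1/n,1]$, some set of at least $2^{(1-\alpha)Hn}$ inputs is $n^{-C}$-shattered.*

*Proof.* See Appendix E. ∎

The exponent $H$ in this lower bound increases with the noise rate, because the codeword is stored in a subspace whose dimension is set by the entropy.

## VII. An Explicit Example of Robust Overfitting

The transition also affects the generalization error itself, and it occurs within a narrow window.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and let $p=\infty$. For large $n$, there are an integer $q\in[n,n^C]$, an embedding with eigenvalues $1/(4d)$ and $7/(4d)$, and a data distribution with balanced labels, such that the following hold for the ramp loss with $\gamma=1/(32q^3)$.*

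*(a) If $\epsilon\le\lambda_{\min}$, then with probability at least $1-\delta$ every $A\in\mathcal A$ has*

$$G(A)\le\frac{6}{\gamma\sqrt m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

*(b) If $\epsilon=(1+q^{-2})\lambda_{\min}$, some observable has zero adversarial population risk. Yet every training set admits an $A\in\mathcal A$ with zero clean population risk, zero adversarial empirical risk, and adversarial misclassification probability at least $1-m/d^{1-\alpha}$.*

*Proof.* See Appendix F. ∎

## VIII. Conclusion and Future Works

For operator-norm attacks, the minimum eigenvalue is a sharp threshold for adversarial generalization. Beyond it, noise that makes the standard complexity dimension-free can leave the adversarial complexity exponential in the number of qubits.

Our lower bounds concern uniform convergence and worst-case empirical minimizers over the full class $\mathcal A$. They do not say that every training algorithm fails. The observables encode arbitrary truth tables, so the results do not apply to small variational circuits.

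Two questions remain open. The first is whether an exponential separation holds at a constant margin, since our margins are inverse polynomial. The second is whether some embedding has worst-case $\sqrt m\cdot\mathrm{ARC}$ of order $d^{\,1/2+c}$. By (3), the parity embedding does not.

## Appendix A: Proof of Lemma 1

***Step 1: Decoding.*** Identify $\{0,1\}^k$ with the additive group $\mathbb F_Q^v$, so that $X^x|z\rangle=|z+x\rangle$. The polynomial functions of total degree at most $Q-2$ form a space of dimension $\binom{v+Q-2}{v}\ge(Q/2v)^v$. Choose a set $\mathcal X_0$ of that many points on which they take arbitrary values.

Let $\omega$ generate $\mathbb F_Q^\times$, and let $\chi:\mathbb F_Q\to\{\pm1\}$ be an additive character with $\chi(1)=-1$. Write $x^*=x/(1+\omega)$. Given $F$, choose $f$ of degree at most $Q-2$ with $f(x^*)=F(x)$ for $x\in\mathcal X_0$. Define

$$U_F|z\rangle=\chi(f(z))\,|\omega z\rangle .$$

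The map $z\mapsto\omega z+x$ fixes $x^*$ and sends $x^*+w$ to $x^*+\omega w$. Since $\sum_{j=0}^{Q-2}\omega^{ij}=0$ for $1\le i\le Q-2$, and $Q-1$ is odd,

$$\sum_{j=0}^{Q-2}f(x^*+\omega^jw)=f(x^*)\qquad\text{for all }w\in\mathbb F_Q^v.\tag{6}$$

Hence $(X^xU_F)^{Q-1}=(-1)^{F(x)}I$ for $x\in\mathcal X_0$.

***Step 2: Padding.*** We rewrite this identity as

$$(V_qU_q)\cdots(V_1U_1)=e^{i\varphi}(-1)^{F(x)}I,\tag{7}$$

where the unitaries $U_j$ do not depend on $x$ and the reflections $V_j$ do not depend on $F$ or $\varphi$.

For the first family, every $V_j$ is $X^x$, and the first $Q-1$ of the $U_j$ are $U_F$. If $q$ is even, the next $Q-1$ are the map $|z\rangle\mapsto|\omega z\rangle$; by Step 1 with $f=0$, these factors multiply to $I$. An even number of factors remain, and for these we take $U_j=I$.

For the second family, split each of the $Q-1$ factors $X^xU_F$ as $(X_k^{x_k})\cdots(X_2^{x_2})(X_1^{x_1}U_F)$, and pad with $V_j=U_j=I$.

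In both cases, multiply $U_1$ by $e^{i\varphi}$.

***Step 3: The reflections.*** With indices modulo $q$, set

$$V=\sum_j|j\rangle\langle j|\otimes V_j,\qquad U=\sum_j|j\rangle\langle j-1|\otimes U_j,$$

$$W_x=X\otimes V,\qquad S=|1\rangle\langle0|\otimes U+|0\rangle\langle1|\otimes U^\dagger .$$

The second family has the stated affine form because $X_l^{x_l}=\frac{I+X_l}2+(-1)^{x_l}\frac{I-X_l}2$.

The blocks of $(VU)^q$ are cyclic rearrangements of the product in (7), so they all equal the same scalar. Conjugation by $\sum_je^{2\pi ij/q}|j\rangle\langle j|$ multiplies $VU$ by $e^{2\pi i/q}$. The eigenvalues of $VU$ are therefore the $e^{i\theta_j}$, each with multiplicity $2^k$.

Take an orthonormal eigenbasis of $VU$. For $VU\psi=e^{i\theta}\psi$, put $e_0=|0\rangle\psi$ and $e_1=|1\rangle U\psi$. Then $S$ swaps $e_0$ and $e_1$, while $W_xe_1=e^{i\theta}e_0$ and $W_xe_0=e^{-i\theta}e_1$. On this plane, $S$ and $W_x$ are traceless reflections whose Bloch vectors have inner product $\cos\theta$. This gives (4). ∎

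## Appendix B: Proof of Lemma 2

We enlarge $L$ as needed.

***Step 1: Regularity.*** Taking $T=0$ shows $\Gamma\le0$. For $p>1$, the growth of $\Psi$ then bounds the minimizers. For $p=1$, split $T=T_+-T_-$ into its positive and negative parts. The objective is at least $(2-\beta)\,\mathrm{tr}\,T_+-\beta\,\mathrm{tr}\,T_-$. Since $\|T_-\|\le2$ and $2-\beta\ge\kappa^2/2$, minimizers exist and have norm at most $16/\kappa^2$.

Rotating a minimizer at $\theta$ gives a feasible point at $\theta'$, and changes the objective by at most $2\|T\|\,|\theta-\theta'|$. So $\Gamma$ is $L$-Lipschitz and $|\Gamma|\le L$.

***Step 2: A point of non-smoothness.*** We find an angle $\theta_c$ and a smooth function $\Gamma_0$, with $|\Gamma_0'''|\le L$ on $[\theta_c-2/L,\theta_c+1/L]$, such that

$$\Gamma=\Gamma_0\ \text{ on }[\theta_c-2/L,\theta_c],\qquad|\Gamma-\Gamma_0|(\theta_c+t)\ge t^2/L\ \text{ for }0<t\le1/L.\tag{8}$$

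Write $T=t_0I+u_xX+u_yY+u_zZ$.

*Case $p>1$.* Let $\mu=1$ if $p<\infty$, and $\mu=\nu$ if $p=\infty$. Without the positivity constraint, the minimizer is $T^*=-\mu Z$. Let the constant $\Gamma_0$ be its value.

The objective exceeds $\Gamma_0$ by at least $c\min\{1,\|T-T^*\|^2\}$. For $p=\infty$, this follows from $\mathrm{tr}(T+\nu Z)^2\le2\nu(\mathrm{tr}(ZT)+\nu)$, valid when $\|T\|\le\nu$. For $p<\infty$, the objective is convex, and near $T^*$ it equals

$$u_z+\frac{(|u|+t_0)^p+(|u|-t_0)^p}{2p}.$$

Its Hessian at $T^*$ has eigenvalues $p-1,p-1,1,1$, which gives the same growth.

The least eigenvalue of $I+\kappa W(\theta)+T^*$ is $1-\sqrt{\kappa^2+\mu^2-2\kappa\mu\cos\theta}$. In case (b) we have $|\kappa-\mu|<1<\kappa+\mu$, so this eigenvalue decreases through a simple zero $\theta_c\in(0,\pi)$. On $[0,\theta_c]$, $T^*$ is feasible. At $\theta_c+t$, every feasible $T$ has $\|T-T^*\|\ge ct$. This proves (8).

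*Case $p=1$.* Let $w$ be the Bloch vector of $W(\theta)$. The constraint is $t_0\ge|u+\kappa w|-1$. The objective $t_0+\beta u_z+\max\{|t_0|,|u|\}$ is nondecreasing in $t_0$, so we may take equality. Then $t_0<|u|$, and the objective becomes

$$\beta u_z+\big(|u|+|u+\kappa w|-1\big)_+ .$$

For $\ell\ge1$, the set $|u|+|u+\kappa w|\le\ell$ is an ellipsoid with foci $0$ and $-\kappa w$. Minimizing $u_z$ over it gives $\Gamma(\theta)=\min_{\ell\ge1}g(\ell,\theta)$, where

$$g(\ell,\theta)=\ell-1-\frac\beta2\Big(\kappa\cos\theta+\sqrt{\ell^2-\kappa^2\sin^2\theta}\Big).$$

For $\theta\in[0,\pi/3]$ we have $0\le\partial_\ell^2g\le8\kappa^2$ and

$$\partial_\ell g(1,\theta)=1-\sqrt{\frac{1-\kappa^2/2}{1-\kappa^2\sin^2\theta}} .$$

This derivative is nonnegative for $\theta\le\pi/4$, and is at most $-c\kappa^2t$ at $\theta=\pi/4+t$. Take $\theta_c=\pi/4$ and $\Gamma_0=g(1,\cdot)$. Then $\Gamma=\Gamma_0$ on $[0,\theta_c]$, and $\Gamma\le\Gamma_0-c\kappa^2t^2$ at $\theta_c+t$. The constants here are absolute, as is the bound on $\Gamma_0'''$. So (8) holds with $L=O(\kappa^{-2})$.

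***Step 3: A large Fourier coefficient.*** Consider the third difference

$$E=\Gamma(\theta_c+t)-3\Gamma(\theta_c)+3\Gamma(\theta_c-t)-\Gamma(\theta_c-2t).$$

By (8), $|E|\ge t^2/L-Lt^3$. By Step 1, $\sum_jj^2|\hat\Gamma(j)|^2\le L^2$, so the Fourier series converges absolutely. Splitting it at $|j|=N$ and $|j|=N'$ gives

$$|E|\le\sum_j|\hat\Gamma(j)|\min\{|j|t,2\}^3\le2LN^3t^3+16N'\max_{N\le j\le N'}|\hat\Gamma(j)|+\frac{12L}{\sqrt{N'}} .$$

Choose $t=1/(12L^2N^3)$ and $N'=\lceil(48L^2/t^2)^2\rceil$. Then some $q\in[N,N']$ has $|\hat\Gamma(q)|\ge t^2/(32LN')$. Finally,

$$\bar\Gamma_q(\varphi+\pi)-\bar\Gamma_q(\varphi)=-2\sum_{l\text{ odd}}\hat\Gamma(lq)e^{il\varphi}.$$

This real function changes sign under $\varphi\mapsto\varphi+\pi$. Its maximum therefore equals its supremum norm, which is at least $2|\hat\Gamma(q)|$. ∎

## Appendix C: Proof of Theorem 1

Put $R_x=I+\kappa W_x$ and $T=d(\rho'-\rho(x))$. An attack is feasible exactly when

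$$\mathrm{tr}\,T=0,\qquad T\succeq-R_x,\qquad\mathrm{tr}\,\Psi(T)\le\Psi(\nu).\tag{9}$$

Thus $h_A(x)=\mathrm{tr}(AR_x)+\min_T\mathrm{tr}(AT)$, with the minimum taken over (9).

### 1. Upper bounds

From $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$ and $\mathrm{Tr}\rho(x)^2\le2/d$, we get $\mathrm{RC}=m^{-1}\mathbb E\|\sum_i\sigma_i\rho(x_i)\|_1\le\sqrt{2/m}$.

In case (a), the constraint $T\succeq-R_x$ is redundant. As in [1], it follows that $h_A(x,y)=y\,\mathrm{Tr}(A\rho(x))-c_A$ for some $c_A\in[0,1]$. Hence $\mathrm{ARC}\le\mathrm{RC}+1/\sqrt m\le3/\sqrt m$. This argument uses only the spectra of the states.

Let $m_{x,y}$ count the occurrences of $(x,y)$. Since $|h_A|\le1$, we always have $\mathrm{ARC}\le m^{-1}\sum_{x,y}\sqrt{m_{x,y}}\le\sqrt2\,\mathcal M(\mathcal D)$.

### 2. Shattering

We show that, in case (b), the set $\mathcal X_0$ of Lemma 1 is $Q^{-C}$-shattered whenever $n\ge sv+Cs$.

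Take $q,\varphi,\Delta$ from Lemma 2 with $N=2Q$. Fix a power of two $\zeta\le1/4$; if $1<p<\infty$, also require $4\zeta^{1-1/p}\le1-\kappa$. Let $\eta_0\le\zeta$ be a sufficiently small constant.

Besides the first qubit, reserve $k=sv$ data qubits and $r=O(s)$ clock qubits, with $\eta=q/2^r\in(\eta_0/2,\eta_0]$. Extend the inputs by zeros outside the data qubits. Choose mutually orthogonal clock projectors $\Pi_0,\Pi_1,\Pi_2$ with normalized traces $\eta$, $1/2$ and $\zeta$. They commute with $W_x$ for every $x\in\mathcal X_0$.

Given $F$, Lemma 1 provides $S$ on the range of $\Pi_0$, acting trivially on unused qubits. Set

$$A=a(S)\Pi_0+b_1\Pi_1+b_2\Pi_2,$$

with bounded scalars $b_1,b_2$ that are chosen below and do not depend on $F$. By (4), $\mathrm{tr}(AR_x)=\mathrm{tr}A$, which depends on neither $x$ nor $F$.

For feasible $T$, we have $\mathrm{tr}(AT)\ge\mathrm{tr}[AT+\Psi(T)]-\Psi(\nu)$. Pinch $T$ onto the blocks (4), the ranges of $\Pi_1$ and $\Pi_2$, and the remaining subspace. Pinching fixes $A$ and $R_x$, preserves order, and does not increase $\mathrm{tr}\,\Psi(T)$. Therefore

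$$\mathrm{tr}(AT)\ge\eta\,\bar\Gamma_q(\varphi+\pi F(x))+\tfrac12\min_t[b_1t+\Psi(t)]+\zeta\min_t[b_2t+\Psi(t)]-\Psi(\nu).\tag{10}$$

We now choose $b_1,b_2$ so that (10) is attained whenever $F(x)=0$. For such $x$, let $T_0$ be the direct sum of fixed minimizers of (5) over the blocks (4). Put $\tau=\mathrm{tr}\,T_0$ and, for $p<\infty$, $\tau'=\mathrm{tr}|T_0|^p$. These numbers depend on neither $x$ nor $F$, and satisfy $|\tau|\le\eta L$ and $\tau'\le\eta L^p$.

- **Case $p=\infty$.** Take $b_1=b_2=0$ and $T=T_0-2\tau\Pi_1$. For small $\eta_0$ we have $2|\tau|\le1-\kappa<\nu$.

- **Case $1<p<\infty$.** Take $T=T_0+t_1\Pi_1+t_2\Pi_2$ with $t_1=-2(\zeta t_2+\tau)$. For small $\eta_0$, the quantity $\mathrm{tr}|T|^p$ is below $\nu^p$ at $t_2=0$. It is at least $1$ at $t_2=\zeta^{-1/p}$. Choose $t_2$ in between so that it equals $\nu^p$. Then $|t_1|\le2\zeta^{1-1/p}+2\eta L\le1-\kappa$. Put $b_i=-\Psi'(t_i)$.

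- **Case $p=1$.** Take $b_1=1$, $b_2=-1$ and $T=T_0-t_1\Pi_1R_x+t_2\Pi_2$, where $t_1=\nu-\tau'+\tau$ and $t_2=(\nu-\tau'-\tau)/(2\zeta)$. For small $\eta_0$ we have $|\tau|\le\tau'\le\nu/2$, so $0\le t_1\le1$ and $t_2\ge0$.

In each case, $T$ satisfies (9), has $\mathrm{tr}\,\Psi(T)=\Psi(\nu)$, and minimizes the penalized objective on every block. So it attains (10).

Consequently, $h_A$ takes one fixed value where $F=0$, and exceeds that value by at least $\eta\Delta$ where $F=1$. Dividing $A$ by a constant puts it in $\mathcal A$, which proves the claim.

### 3. Choice of parameters

Take $v=\lfloor n/s-C\rfloor$. Then

$$\log_2|\mathcal X_0|\ge n-O(s)-(n/s)\log_2n,\qquad\gamma\ge2^{-Cs}.\tag{11}$$

The choice $s=\lceil2\alpha^{-1}\log_2n\rceil$ gives the shattering statement.

For (3), take $s=\lceil\sqrt{n\log n}\rceil$. Fix a label $y$. For $x\in\mathcal X_0$, let $\Sigma_x$ be the sum of the $\sigma_i$ over the occurrences of $(x,y)$. Use the observable $yA$, where $A$ realizes $F(x)=\mathbf 1\{\Sigma_x>0\}$. It is independent of the remaining signs, so the other examples contribute zero in expectation. Khintchine's inequality gives

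$$\mathrm{ARC}\ge\frac\gamma m\sum_{x\in\mathcal X_0}\mathbb E|\Sigma_x|\ge\frac{\gamma}{\sqrt2\,m}\sum_{x\in\mathcal X_0}\sqrt{m_{x,y}} .\tag{12}$$

Conjugation by $|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes X^z$ sends $\rho(x)$ to $\rho(x+z)$. Hence every translate of $\mathcal X_0$ is also $\gamma$-shattered. Averaging (12) over all translates and both labels yields

$$\mathrm{ARC}\ge\frac{\gamma\,|\mathcal X_0|}{\sqrt2\,d}\,\mathcal M(\mathcal D).$$

By (11), the prefactor is at least $2^{-C\sqrt{n\log n}}$. ∎

## Appendix D: Proof of Proposition 1

In the common eigenbasis, $A$ is a function $A(z)\in[-1,1]$ on $\{0,1\}^n$, and the $W_x(z)$ are distinct nontrivial characters. By pinching, the attack may be taken diagonal.

Let $\mathcal I=[-d,d]$ if $p<\infty$, and $\mathcal I=[-\nu,\nu]$ if $p=\infty$. The entries of any feasible $T$ lie in $\mathcal I$. Since $T=0$ is strictly feasible, Lagrange duality gives

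$$h_A(x)=\sup_{\lambda\in\mathbb R,\ \mu\ge0}\Big\{\lambda-\mu\Psi(\nu)+\mathbb E_z\,\Phi\big(A(z),1+\kappa W_x(z)\big)\Big\},$$

$$\Phi(u,R)=\min_{t\in\mathcal I,\ t\ge-R}\big[(u-\lambda)(R+t)+\mu\Psi(t)\big].$$

Let $t^*(u)$ minimize $(u-\lambda)t+\mu\Psi(t)$ over $\mathcal I$. By convexity, $\max\{t^*(u),-R\}$ is a constrained minimizer. The function $\Phi(\cdot,R)$ is concave and Lipschitz, with derivative $(R+t^*(u))_+$ almost everywhere.

Write $\Phi(u,1\pm\kappa)=\Phi_0(u)\pm\Phi_1(u)$. Then $0\le\Phi_1'\le\kappa$. Since $\mathbb E_zW_x(z)=0$, for all $\lambda,\mu$ we obtain

$$\big|\mathbb E_z\,\Phi_1(A(z))W_x(z)\big|\le e_A(x):=\int_{-1}^1\big|\mathbb E_z\,\mathbf 1\{A(z)>u\}W_x(z)\big|\,du .$$

An indicator has variance at most $1/4$. The inequalities of Minkowski and Bessel therefore give $\sum_xe_A(x)^2\le1$.

Let $c_A$ be the supremum above with $\Phi$ replaced by $\Phi_0$. It does not depend on $x$, and $|h_A(x)-c_A|\le e_A(x)$. In particular, $|c_A|\le2$. By Cauchy–Schwarz, the $m_y$ examples with label $y$ contribute at most $2\sqrt{m_y}+\sqrt{m_y}$ to $m\cdot\mathrm{ARC}$. Summing over the two labels gives $\mathrm{ARC}\le3\sqrt{2/m}\le5/\sqrt m$. ∎

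## Appendix E: Proof of Theorem 2

Let $\varrho$ be the state at $x=0$. On the cube, each tensor factor of $\rho(x)\varrho^{-1}$ is $I+O(1/n)$. Hence $\|\rho(x)\varrho^{-1}\|\le C$, and so $\|\rho(x)\varrho^{-1/2}\|_2\le C$. Hölder's inequality gives $\|B\|_1\le\|B\varrho^{-1/2}\|_2$. Applying it to $B=\sum_i\sigma_i\rho(x_i)$ proves the bound on the RC.

For the lower bound, take

$$s=\lceil4\alpha^{-1}\log_2n\rceil,\qquad v=\lfloor(1-\alpha/2)Hn/s\rfloor,\qquad k=sv .$$

For large $n$ we have $k\le n-2$, and the set in Lemma 1 has size at least $2^{(1-\alpha/4)k}\ge2^{(1-\alpha)Hn}$.

***Step 1: A flat subspace.*** Number the qubits $0,\dots,n-1$. For $b=(b_1,\dots,b_k)\in\{0,1\}^k$, put $b_l=0$ for all other $l$. Let $\rho_b$ be the state with $x_l=(-1)^{b_l}/n$ for $l\le n-2$ and $x_{n-1}=0$. Then $\rho_b=Z^b\rho_0Z^b$.

Let $w=\lfloor(1-\kappa)n/2\rfloor$. Let $P$ project onto the basis strings whose last bit is $1$ and whose other bits have Hamming weight $w$ or $w+1$. Its rank is $D=\binom n{w+1}\ge2^{Hn}n^{-C}$.

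On these strings, the diagonal entries of $\varrho$ and of $\rho_b$ are $\Theta(2^{-Hn})$. The number $\lambda=\mathrm{Tr}(P\rho_b)/D$ does not depend on $b$, and

$$n^{-C}\le\lambda D\le1,\qquad\|\rho_bP\|\le\|\rho_b\varrho^{-1}\|\,\|\varrho P\|\le C\lambda .\tag{13}$$

For $0\le l\le k$, the operator $O_l=PX_lP$ is traceless and has norm at most one. The trace $\mathrm{Tr}(O_l\rho_0)$ is a sum of $2\binom{n-2}w=\Theta(D)$ positive entries, each of size $\Theta(\lambda/n)$. By symmetry it does not depend on $l$. Hence

$$\mathrm{Tr}(O_l\rho_b)=(-1)^{b_l}(k+1)\kappa'\lambda D\tag{14}$$

for a number $\kappa'$ that lies in $[n^{-3},1/2]$ when $n$ is large.

Apply Lemma 2 with $p=1$, $N=kQ$, and $\kappa'$ in place of $\kappa$, also in the definition of $a$. Then $q$, $L$ and $1/\Delta$ are at most $n^C$.

Let $\xi=c_1\Delta/L$, and let $D'$ be the largest multiple of $2q2^k$ not exceeding $c_2\epsilon\xi^2D$. Here $c_1,c_2$ are small constants. Since $2q2^k/D$ is exponentially small, $\eta=\lambda D'$ satisfies

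$$n^{-C}\le\eta\le c_2\epsilon\xi^2 .$$

Let the second family of Lemma 1 act on $\mathbb C^{D'}$ by tensoring with an identity. Put $R_b=I+\kappa'W_b$.

***Step 2: Compression.*** We construct an isometry $J$ from $\mathbb C^{D'}$ into the range of $P$ such that, for all $b$,

$$(1-\xi)\lambda R_b\preceq J^\dagger\rho_bJ\preceq(1+\xi)\lambda R_b .\tag{15}$$

Let $M$ be a $D\times D'$ matrix, viewed as a map into the range of $P$. Let its entries form a centered, circularly symmetric complex Gaussian vector with covariance

$$\frac1D\Big(P\otimes I+\frac1{k+1}\sum_{l=0}^kO_l\otimes K_l^{\mathsf T}\Big).$$

This covariance lies between $0$ and $(2/D)\,P\otimes I$. For Hermitian $B$ on the range of $P$,

$$\mathbb E\,M^\dagger BM=\frac1D\Big(\mathrm{Tr}(B)\,I+\frac1{k+1}\sum_l\mathrm{Tr}(O_lB)K_l\Big).$$

This equals $I$ for $B=P$. By (14), it equals $\lambda R_b$ for $B=P\rho_bP$.

For a unit vector $u$, the form $\langle Mu,BMu\rangle$ is distributed as $\sum_{i=1}^D\mu_i|g_i|^2$. Here the $g_i$ are independent standard complex Gaussians and $|\mu_i|\le2\|B\|/D$. By Bernstein's inequality [12, Sec. 2.8], for $t\le1$ it deviates from its mean by more than $t\|B\|$ with probability at most $2e^{-ct^2D}$.

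The unit sphere has a $1/4$-net of size at most $9^{2D'}$. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net [12, Ch. 4].

Take $t$ to be a small constant multiple of $\xi$. Since $k\le D'\le c_2\xi^2D$, a union bound over the net and the $2^k+1$ choices of $B$ succeeds for small $c_2$. By (13), some $M$ satisfies

$$\|M^\dagger M-I\|\le2t,\qquad\|M^\dagger\rho_bM-\lambda R_b\|\le Ct\lambda\quad\text{for all }b .$$

Since $R_b\succeq I/2$, the isometry $J=M(M^\dagger M)^{-1/2}$ satisfies (15).

***Step 3: The observable.*** Let $\Pi$ project the last qubit onto $|0\rangle$. It commutes with $\rho_b$, and $\mathrm{Tr}(\Pi\rho_b)=(1+\kappa)/2$. Put $\Pi'=I-\Pi-JJ^\dagger$. Given $F$, take $S$ from Lemma 1 and set

$$A=Ja(S)J^\dagger+\Pi-\Pi' .$$

Then $\|A\|\le3$. Fix $b\in\mathcal X_0$, and abbreviate $\bar\Gamma=\bar\Gamma_q(\varphi+\pi F(b))$. By (4) and (15),

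$$\mathrm{Tr}(A\rho_b)=\kappa+\mathrm{Tr}\big[(a(S)+I)J^\dagger\rho_bJ\big]=\kappa+2\eta+O(\eta\xi).$$

Let $\tau=\rho'-\rho_b$ be a feasible attack. Its compression $T=J^\dagger\tau J$ satisfies $T\succeq-(1+\xi)\lambda R_b$. Pinching, together with the homogeneity of (5) for $p=1$, gives

$$\mathrm{Tr}(A\tau)\ge\mathrm{Tr}(a(S)T)+\|T\|_1-\epsilon\ge(1+\xi)\eta\bar\Gamma-\epsilon .\tag{16}$$

***Step 4: A matching attack.*** Define $\tilde\rho=\rho_bJ(J^\dagger\rho_bJ)^{-1}J^\dagger\rho_b$. This is an orthogonal projector multiplied on both sides by $((I-\Pi)\rho_b)^{1/2}$, so $0\preceq\tilde\rho\preceq(I-\Pi)\rho_b$. Also $J^\dagger\tilde\rho J=J^\dagger\rho_bJ$, and (13) and (15) give $\mathrm{Tr}\tilde\rho\le C\eta$.

The vector inequality $\|u\|^2\le(1+\xi)(\|u+u'\|^2+\xi^{-1}\|u'\|^2)$ implies

$$\tilde\rho+\xi^{-1}\Pi'\tilde\rho\,\Pi'\succeq(1+\xi)^{-1}JJ^\dagger\tilde\rho JJ^\dagger\succeq(1-2\xi)\lambda JR_bJ^\dagger .$$

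Let $T_0\succeq-R_b$ be the direct sum of minimizers of (5) over the blocks (4). Put

$$\tau_0=(1-2\xi)\lambda JT_0J^\dagger+\xi^{-1}\Pi'\tilde\rho\,\Pi' .$$

Then $(I-\Pi)\rho_b+\tau_0\succeq0$, and $\|\tau_0\|_1\le\eta L+C\eta/\xi\le\epsilon/2$ for small $c_2$.

We complete $\tau_0$ to an attack with two corrections:

- Subtract a multiple of $\Pi\rho_b$ of trace $(\epsilon-\|\tau_0\|_1+\mathrm{Tr}\,\tau_0)/2$. This trace lies in $[0,1/2]$, so positivity is preserved.
- Add a multiple of $\Pi'$ of trace $(\epsilon-\|\tau_0\|_1-\mathrm{Tr}\,\tau_0)/2\ge0$.

The result $\tau$ is traceless, has $\|\tau\|_1=\epsilon$, and satisfies $\rho_b+\tau\succeq0$. Its blocks on $\Pi$ and $\Pi'$ contribute zero to $\mathrm{Tr}(A\tau)+\|\tau\|_1$. Hence $\mathrm{Tr}(A\tau)=(1-2\xi)\eta\bar\Gamma-\epsilon$.

Together with (16), this shows that the robust margin at $\rho_b$ is

$$\kappa+2\eta-\epsilon+\eta\big[\bar\Gamma_q(\varphi+\pi F(b))+O(\xi L)\big].$$

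For small $c_1$, the error term is at most $\Delta/4$. The observables $A/3$ therefore shatter these inputs with margin $\eta\Delta/12\ge n^{-C}$. ∎

## Appendix F: Proof of Theorem 3

Use the first family of Lemma 1 with $s=\lceil2\alpha^{-1}\log_2n\rceil$, $q=2Q$, $\varphi=0$ and $v=\lfloor(n-s-3)/s\rfloor$. Tensor with an identity so that it acts on $n-1$ qubits. As in (11), $|\mathcal X_0|\ge d^{1-\alpha}$ for large $n$.

Draw the input $(x,y)$ uniformly from $\mathcal X_0\times\{\pm1\}$, give it the label $y$, and embed it as

$$\rho(x,y)=\frac1d\Big[\big(I+\tfrac34yW_0\big)\oplus\big(I+\tfrac34yW_x\big)\Big].$$

Part (a) follows from (2) and Appendix C.1, which used only the spectra.

For part (b), write $\nu=\epsilon d=\frac14+\delta_0$ with $\delta_0=1/(4q^2)$, so that $\gamma=\delta_0/(8q)$. The observable $W_0\oplus0$ has robust margin at least $\frac38-\frac\nu2\ge\gamma$ on every example. Its adversarial population risk is zero.

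Given a training set, let $F=0$ on the values of $x$ that it contains and $F=1$ elsewhere. With $S$ from Lemma 1, set

$$A=\beta_0W_0\oplus S,\qquad\beta_0=\frac{\nu-2\gamma}{3/4-\nu}\in[\tfrac12,1].$$

The clean margin is $3\beta_0/8\ge\gamma$ on every example. If positivity is ignored, the optimal attack is $T=-\nu y(W_0\oplus S)$. It leaves the margin $3\beta_0/8-\nu(\beta_0+1)/2=-\gamma$.

*Unseen inputs.* Here $F(x)=1$. Since $q$ is even, every angle in (4) is at distance at least $\pi/q$ from $\pi$. Using $1-\cos(\pi/q)\ge2/q^2$, we get

$$\big\|\tfrac34W_x-\nu S\big\|^2\le(1+\delta_0)^2-\tfrac32\nu\big(1-\cos\tfrac\pi q\big)\le(1+\delta_0)^2-3\delta_0\le1 .$$

So $T$ respects positivity on the second summand. It does so on the first because $|3/4-\nu|\le1$. Hence the robust margin is $-\gamma$, and the attacked example is misclassified.

*Training inputs.* Here $F(x)=0$, and a fraction $1/q$ of the blocks in (4) have $W_x=-S$. There is thus a subspace of dimension $d/(4q)$ on which $yA=1$ and $d\rho(x,y)=\frac14=\nu-\delta_0$.

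Extend an orthonormal basis of this subspace to an eigenbasis of $yA$. In that basis, every feasible attack has $|T_{ii}|\le\nu$, and $T_{ii}\ge-\nu+\delta_0$ on the subspace. The robust margin is therefore at least $-\gamma+\delta_0/(4q)=\gamma$, and the loss is zero.

The unseen inputs have probability at least $1-m/|\mathcal X_0|$, which completes the proof. ∎
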